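\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\htheta}{\widehat{\theta}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Foolish Crowds Make Sparse Recovery All or Nothing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a crowd of runs of an arbitrary algorithm can achieve when all the runs share one sample of Gaussian data. We prove that bagging with randomly rotated subsamples satisfies the hypercontractive inequalities of Nelson and Borell, with asymptotically optimal exponents, whatever the algorithm, the dimension and the covariance. The main consequence is an all-or-nothing law for \emph{efficient} algorithms. Consider sparse linear regression or sparse PCA with a binary signal, at any sublinear sparsity and any noise level. An algorithm that removes $1\%$ of the error with $m$ examples can be turned, using a constant number of calls, into one that removes $99\%$ with $1.01m$ examples. We also find the exact rate at which voting converts extra examples into smaller selection errors, and show that averaging shrinks the noise stored by a sparse estimator by a power of its sparsity.
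\end{abstract}

\section{Introduction}

Work on benign overfitting has shown that the cost of fitting noise depends on how widely the noise is spread \cite{BLLT20,MVSS20}. Chatterji and Long \cite{CL22} studied Gaussian linear regression with $n$ examples, $p$ variables and noise variance $\sigma^2$. They proved that an interpolator with $s$ nonzero coefficients has excess risk at least of order $\sigma^2n/(s\log^2p)$, even in settings where the minimum $\ell_2$-norm interpolator converges quickly. The logarithmic rate that this suggests for basis pursuit is indeed its rate for isotropic data \cite{WDY22,KP26}. Their explanation is that a dense solution divides the noise among a large ``foolish crowd'' of parameters, and a sparse solution has no such crowd.

Their lower bound holds for every sparse interpolating algorithm. It is natural to ask for a positive statement that is equally general. Can one assemble a crowd out of an arbitrary sparse algorithm, and how much wiser than its members will the crowd be? If every member gets its own sample, this is a question about independent votes. The question of interest is what happens when the members share nearly all of their data, as they do in bagging \cite{Bre96}.

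A basic test case is regression with $x\sim\cN(0,I_p)$ and $y=\theta^\star\cdot x+\xi$, where $\xi$ is Gaussian noise and $\theta^\star\in\{0,1\}^p$ has $k=o(p)$ ones. Suppose that, given $m$ examples, some algorithm returns $k$ variables of which only $1\%$ are relevant. Now collect $1.01m$ examples. Multiply the data matrix by a random orthogonal matrix, run the algorithm on the first $m$ rows with the variables in random order, and repeat this a constant number of times. Keep each variable that is returned at least twice. We prove that this recovers $99\%$ of the relevant variables, with almost no irrelevant ones (Theorem~\ref{t:aon}). Nothing is assumed about how the algorithm works.

It follows that the best error achievable \emph{in polynomial time} falls from trivial to zero within a factor $1+o(1)$ in the sample size. A jump of this kind is called an all-or-nothing phenomenon. In sparse regression it was found for maximum likelihood by Gamarnik and Zadik \cite{GZ22}, and for the Bayes estimator by Reeves, Xu and Zadik \cite{RXZ19}, the latter for $k=o(\sqrt p)$ and a large signal-to-noise ratio. Our theorem covers all $k=o(p)$, all noise levels, and every time budget that is large enough to rotate the data. To our knowledge, no such result was known for the class of all efficient algorithms.

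Behind this is a general inequality, Theorem~\ref{t:main}. It says that rotating and keeping $m$ of $n$ rows smooths \emph{every} statistic at least as strongly, in the sense of hypercontractivity, as it smooths a sample mean. One direction shows that a rare mistake is seldom repeated by a second member, although the two members share almost all their data. The other shows that, on almost every sample, a variable that is found occasionally is found by a noticeable share of the crowd. The exponents are sharp. As a result, voting converts examples into accuracy at a rate that no procedure of any kind can improve (Theorem~\ref{t:vote}).

\paragraph{Additional related work.}
B\"uhlmann and Yu \cite{BY02} showed that bagging reduces the variance of thresholding rules by a constant factor. Koriyama et al.\ \cite{KPDTB24} computed the limiting risk of subagged convex estimators, including the Lasso, when $p$ is proportional to $n$. Results for arbitrary base algorithms include bounds on stability \cite{SBW24} and on reproducibility \cite{Rep26}, and a variance decomposition \cite{SYWGL26}. Voting over subsamples is stability selection \cite{MB10}. Its general error bounds \cite{MB10,SS13,BDB16} rest on the independence of disjoint subsamples, which is unavailable when $m>n/2$. Rotated subsamples are a standard form of sketching \cite{ZLW09}.

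All-or-nothing transitions are also known for Bayes estimators in additive Gaussian models \cite{NZ20} and for approximate message passing \cite{BMR20}, and sharp thresholds are known for low-degree polynomials \cite{SW25}. Those results locate the threshold for a particular class of methods. Ours covers arbitrary algorithms and does not locate it. In this respect it resembles boosting \cite{Sch90}, hardness amplification for planted clique \cite{HS24}, and the amplification of weak decoders in \cite{AS23}.

For correlated Gaussian vectors, the forward and reverse hypercontractive inequalities are due to Nelson \cite{Nel73} and Borell \cite{Bor82}. They give nothing for subsampling when applied directly, since the retained rows are not perturbed. For partial sums of i.i.d.\ variables, the maximal correlation \cite{DKS01} and an entropy contraction \cite{KN15} are known, but hypercontractivity fails in general. Hypercontractivity for restricted classes of functions, and on orthogonal groups, is developed in \cite{KLLM24,EKLM24}. We follow Gross \cite{Gro75} in deriving hypercontractivity from a logarithmic Sobolev inequality, and \cite{MOS13} in doing so for exponents below one. The new ingredient is the logarithmic Sobolev inequality \eqref{e:lsi} for rotation-invariant functions, which has the sharp constant and gives almost no weight to large jumps.

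\section{Preliminaries}\label{s:prelim}

An \emph{example} is a vector $z=(x,y)\in\R^q$, where $q=p+1$. The rows of the data matrix $Z\in\R^{n\times q}$ are i.i.d.\ examples from a centered Gaussian distribution. Its covariance is arbitrary and need not be known.

For $m\le n$, let $U$ consist of the first $m$ rows of a uniformly random $n\times n$ orthogonal matrix, independent of $Z$. We call $UZ$ a \emph{rotated subsample}. It has the same distribution as $m$ fresh examples. For a measurable $f:\R^{m\times q}\to\R$, define
\[
\bar f(Z):=\E_U\,f(UZ).
\]
Let $\A$ be a possibly randomized algorithm that takes $m$ examples and returns either a vector $\htheta\in\R^p$ or a set of variables. A \emph{crowd} of size $B$ consists of the outputs $\A(U_1Z),\dots,\A(U_BZ)$. Its members share $Z$, and have independent matrices $U_b$ and independent internal randomness. If $f$ is the probability that $\A$ selects a given variable, as a function of its input, then given $Z$ the number of votes for that variable is $\mathrm{Binomial}(B,\bar f(Z))$.

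A \emph{$(k,p)$-planted family} assigns a centered Gaussian distribution $P_S$ to each $S\subseteq[p]$ of size $k$, in such a way that permuting the coordinates of $x$ by $\pi$ turns $P_S$ into $P_{\pi(S)}$. The \emph{loss} of $\htheta$ is $|\htheta-\one_S|^2/k$, so the zero vector has loss $1$. Two examples are:
\begin{itemize}
\item sparse regression, where $x\sim\cN(0,I)$ and $y=\one_S\cdot x+\xi$ for independent $\xi\sim\cN(0,\sigma^2)$. The loss is the excess risk divided by the excess risk of the zero vector.
\item sparse PCA, where $x\sim\cN(0,I+\lambda\one_S\one_S^\top/k)$ and $y=0$.
\end{itemize}

\paragraph{Notation.}
We write $[p]=\{1,\dots,p\}$, $|v|$ for the Euclidean norm, and $\one_S$ for an indicator. For a function of Gaussian data, $\|f\|_r=(\E|f|^r)^{1/r}$ for real $r\ne0$, and $\|f\|_0=\exp(\E\log|f|)$. For $f\ge0$, $\Ent(f)=\E[f\log f]-\E f\log\E f$. A positive function has \emph{log-range at most $L$} if $\sup f\le e^L\inf f$. The letter $C$ denotes absolute constants.

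\section{Main results}\label{s:main}

All of our results come from the following inequality.

\begin{theorem}\label{t:main}
Fix $0<\rho<\rho'<1$ and a real $r\notin\{0,1\}$, and put $r'=1+\rho'(r-1)$. There is a $c>0$, depending only on $\rho,\rho',r$, with the following property. For all $m\le\rho n$, in every dimension and for every covariance, each positive $f$ with log-range at most $L$ satisfies
\begin{align*}
\text{\rm(a)}\quad&\|\bar f\|_r\le\|f\|_{r'} &&\text{if $r>1$ and $1+L\le cm$,}\\
\text{\rm(b)}\quad&\|\bar f\|_r\ge\|f\|_{r'} &&\text{if $0<r<1$ and $1+L\le cm$,}\\
\text{\rm(c)}\quad&\|\bar f\|_r\ge\tfrac12\|f\|_{r'} &&\text{if $r<0$ and $1+L\le cm^{1/37}$.}
\end{align*}
\end{theorem}

These are the exponents of Nelson and Borell for two Gaussians with squared correlation $\rho'$, and $\rho'$ may be as close to $m/n$ as we like. The condition on the log-range is harmless in applications: a probability $f$ can be replaced by $\max(f,e^{-L})$.

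The rotation is needed. Consider the rule that selects a variable when some example has an unusually large value of it, with the cutoff set so that this happens with probability $\tau$. With ordinary subsamples, the share of votes is zero with probability $(1-\tau)^{n/m}$, and is otherwise at least $m/n$. Thus rare selections are repeated by a constant share of the members, and occasional selections are often made by none.

The first application concerns averaging.

\begin{theorem}\label{t:avg}
Fix $0<\rho<1$ and $0<\gamma<\frac{1-\rho}{1+\rho}$. There is a $c>0$ such that the following holds whenever $1/c\le m\le\rho n$. Let $\A$ be any algorithm whose output satisfies $\Pr(\htheta_j\ne0)\le\tau$. Then two members of its crowd satisfy
\begin{equation}\label{e:pair}
\E\big|\htheta^{(1)}_j\htheta^{(2)}_j\big|\le(2\tau^\gamma+e^{-cm})\,\E\htheta_j^2 .
\end{equation}
Hence the average $\bar\theta$ of $B$ members has $\E\bar\theta_j^2\le(1/B+2\tau^\gamma+e^{-cm})\,\E\htheta_j^2$. If $\A$ uses its input $Z'$ only through $Z'^\top Z'$, the same bounds hold for ordinary subsamples of size $m$ drawn without replacement.
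\end{theorem}

The last sentence covers basis pursuit, the Lasso, forward selection and best subset selection. In the setting of \cite{CL22}, the $p-k$ irrelevant variables are i.i.d., and their contribution to the excess risk is proportional to the sum of their squared coefficients. An $s$-sparse algorithm that treats them symmetrically has $\tau\le s/(p-k)$. So a large crowd reduces this contribution by a power of $s/p$, for example by nearly $(s/p)^{1/3}$ with half-samples. By convexity, the expected contribution of the relevant variables is no larger than that of one member.

Our main application shows that weak recovery implies strong recovery.

\begin{theorem}\label{t:aon}
For every $0<\delta<1$ there are an integer $B$ and a $c>0$, depending only on $\delta$, such that the following holds. Consider any $(k,p)$-planted family with $k\le cp$. Let $\A$ be any algorithm that uses $m\ge1/c$ examples and has expected loss at most $1-\delta$ for a uniformly random $S$. Then there is an algorithm that uses $n=\lceil(1+\delta)m\rceil$ examples, calls $\A$ exactly $B$ times, and has expected loss at most $\delta$ for every $S$.
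\end{theorem}

Apart from the calls to $\A$, the new algorithm uses $O(Bn^2(n+p))$ operations on real numbers. Let $k/p\to0$ and $m\to\infty$, and let $\delta$ tend to zero slowly. The theorem then says: \emph{if a polynomial-time algorithm has loss bounded below $1$ with $m$ examples, then a polynomial-time algorithm has loss $o(1)$ with $(1+o(1))m$ examples.} The same is true for subexponential time and for unlimited time.

The members of a crowd can be much more foolish than this. They may find only a polynomially small fraction of the relevant variables. The next theorem gives the exact number of examples needed to make up for that.

\begin{theorem}\label{t:vote}
Fix $\alpha'\ge\alpha>\beta>0$ and $\beta'>0$, and let
\[
\rho^\star=\Big(\frac{\alpha-\beta}{\alpha'+\beta'}\Big)^2 .
\]
For each $0<\rho<\rho^\star$ there is a $\nu>0$ such that the following holds for all large enough $p$, all $(\log p)^{40}\le m\le\rho n$, every covariance and every algorithm $\A$ that selects variables. Form a crowd of size $B=\lceil p^{\nu+1}\rceil$, and keep the variables with at least $p^{-\nu}B$ votes. Then
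\begin{itemize}
\item[\rm(i)] a variable that $\A$ selects with probability at most $p^{-\alpha^2}$ is kept with probability at most $p^{-\alpha'^2}$;
\item[\rm(ii)] a variable that $\A$ selects with probability at least $p^{-\beta^2}$ is kept with probability at least $1-p^{-\beta'^2}$.
\end{itemize}
Conversely, fix $\rho>\rho^\star$. For all large enough $p$ and all $m\ge\rho n$, there is an $\A$ for which no procedure using $n$ examples satisfies both {\rm(i)} and {\rm(ii)} for every covariance.
\end{theorem}

For example, take a planted family with $k=p^{\vartheta}$, where $0<\vartheta<1$, and let $m\ge(\log p)^{40}$. Suppose an efficient algorithm returns $O(k)$ variables that include a constant fraction of $S$. After randomly permuting the variables, we can take $\alpha$ near $\sqrt{1-\vartheta}$ and $\beta$ near $0$. With $\alpha'$ just above $1$ and $\beta'$ just above $\sqrt\vartheta$, the crowd recovers $S$ \emph{exactly}, with high probability and in polynomial time, once $n/m$ is a constant larger than $(1+\sqrt\vartheta)/(1-\sqrt\vartheta)$. If the algorithm only names a single variable, which is relevant with constant probability, then the square of this ratio suffices. In particular, when $k=p^{o(1)}$, efficiently finding one relevant variable takes asymptotically as many examples as finding all of them.

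\section{Proof of Theorem~\ref{t:main}}\label{s:proof.main}

If the examples have covariance $\Sigma$, we can replace $f$ by $Z'\mapsto f(Z'\Sigma^{1/2})$. We therefore assume in this section and the next that all entries of the data matrix are independent standard Gaussians. The plan is to pass from $m$ to $n$ one row at a time, and to control each step by an entropy inequality.

\begin{definition}
A function $G$ of $N$ rows is \emph{invariant} if $G(OZ)=G(Z)$ for all orthogonal $O\in\R^{N\times N}$. For square-integrable $G$, let $G_d$ be its component of Hermite degree $2d$. Let $\E_i$ denote integration over row $i$, and let $\Pi$ be the orthogonal projection onto functions of Hermite degree exactly two in row $1$.
\end{definition}

An invariant $G$ is symmetric in the rows and even in each row. Hence $G=\sum_dG_d$, and each Hermite monomial of $G_d$ involves at most $d$ rows. Each $G_d$ is invariant, because rotations preserve Hermite degree. We will also use the standard bound $\|P\|_4\le3^d\|P\|_2$ for Gaussian polynomials $P$ of degree at most $2d$ \cite[Chapter~5]{Jan97}.

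The first lemma is the main use of rotations. It implies that an invariant function of low degree depends on each single row almost quadratically.

\begin{lemma}\label{l:rotation}
If $G$ is an invariant function of $N$ rows, then
\[
\|\Pi G_d\|_2^2\ge\frac{d}{N+2d}\|\E_1G_d\|_2^2
\qquad\text{and}\qquad
\|\E_1G_d\|_2^2\le\Big(1-\frac d{N+3d}\Big)\|G_d\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $d\ge1$. Write $\partial_{il}$ for the derivative in the entry $z_{il}$, and $\partial_{il}^*=z_{il}-\partial_{il}$ for its adjoint. These lower and raise the degree in row $i$ by one. For $i\ge2$, invariance under rotations that mix rows $1$ and $i$ gives $\sum_l(\partial_{1l}^*\partial_{il}-\partial_{il}^*\partial_{1l})G_d=0$. The part of this identity with degree one in row $1$ is
\[
\sum_lz_{1l}\,\partial_{il}\E_1G_d=\sum_l\partial_{il}^*h_l,\qquad\text{where }h_l=\partial_{1l}\Pi G_d .
\]
The squared norms of the left sides add up, over $i\ge2$, to $2d\|\E_1G_d\|_2^2$. Since $\partial_{il}\partial_{il'}^*-\partial_{il'}^*\partial_{il}=\one_{l=l'}$, the squared norm of the right side is
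\[
\sum_l\|h_l\|_2^2+\sum_{l,l'}\E[\partial_{il'}h_l\,\partial_{il}h_{l'}]
\le\sum_l\|h_l\|_2^2+\sum_{l,l'}\|\partial_{il'}h_l\|_2^2 .
\]
Each $h_l$ has degree $2d-2$ in rows $2,\dots,N$, and $\sum_l\|h_l\|_2^2=2\|\Pi G_d\|_2^2$. So the right sides add up to at most $2(N+2d-3)\|\Pi G_d\|_2^2$, which proves the first claim. The second follows from the first and $\|G_d\|_2^2\ge\|\E_1G_d\|_2^2+\|\Pi G_d\|_2^2$.
\end{proof}

The Gaussian logarithmic Sobolev inequality loses a factor of two on quadratics. The next lemma recovers this factor for a quadratic that is spread over many rows.

\begin{lemma}\label{l:block}
Let $P=a+Q+W$ be a polynomial in $b$ rows $z_1,\dots,z_b$, where $a$ is a constant and $Q=\sum_{i=1}^b(z_i^\top Mz_i-\tr M)$ for a symmetric matrix $M$. Then
\[
\sqrt{\Ent(P^2)/2}\le(1+b^{-1/2})\|Q\|_2+(\E|\nabla W|^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
Assume $P\ne0$. Write $z=\sqrt t\,z'+\sqrt{1-t}\,z''$, where $z',z''$ are independent copies of the $b$ rows. The heat-flow formula for entropy (see, e.g., \cite{CHL97}) reads
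\[
\frac12\Ent(P^2)=\int_0^1\E\,\frac{\big|\E[P(z)\nabla P(z)\mid z']\big|^2}{\E[P(z)^2\mid z']}\,dt .
\]
The gradient in row $i$ is $2\sqrt t\,Mz_i'+2\sqrt{1-t}\,Mz_i''+\nabla_iW$. By Minkowski's inequality, it suffices to bound the integral with $\nabla P$ replaced by each of these three terms, and to add the square roots. By Cauchy--Schwarz, the first integral is at most $\int_0^14tb\tr(M^2)\,dt=\|Q\|_2^2$, and the third is at most $\E|\nabla W|^2$. Bessel's inequality gives $\sum_i|\E[Pz_i''\mid z']|^2\le\E[P^2\mid z']$, so the second is at most $2\|M\|_{op}^2\le\|Q\|_2^2/b$.
\end{proof}

For the next two lemmas, let $0<\eta\le1/20$ and $b=\lceil\eta^{-12}\rceil$. Let $G$ be a positive invariant function of $N$ rows with log-range at most $L$, where
\begin{equation}\label{e:range}
1+L\le\eta^{18}N .
\end{equation}
In particular, $b\le\eta N$. Both lemmas concern the quantity
\[
J(G):=\|\Pi\,\E_2\cdots\E_bG\|_2^2=\sum_dJ(G_d).
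\]

\begin{lemma}\label{l:entropy}
We have $\Ent(G^2)\le2(1+C\eta)N\,J(G)+2\eta N\|G-\E_1G\|_2^2$.
\end{lemma}
\begin{proof}
Let $P$ be the sum of the $G_d$ with $d\le\eta^{15}N$.

\textbf{Low degrees.} The monomials of $G_d$ involve at most $d$ rows, so symmetry gives $\|\E_1\cdots\E_bG_d\|_2^2\ge(1-bd/N)\|G_d\|_2^2$. Apply Lemma~\ref{l:rotation} to $\E_2\cdots\E_bG$, which is an invariant function of the remaining rows. For $d\le\eta^{15}N$ this gives
\begin{equation}\label{e:J}
J(G_d)\ge\frac d{N+2d}\Big(1-\frac{bd}N\Big)\|G_d\|_2^2\ge(1-\eta^2)\frac dN\|G_d\|_2^2 .
\end{equation}
Fix the rows after the $b$th, and write $P=a+Q+W$, where the terms have Hermite degree $0$, $2$ and at least $4$ in the first $b$ rows. Since $P$ is symmetric and even in each row, $Q$ has the form required by Lemma~\ref{l:block}. Taking expectations over all rows, $\E Q^2=bJ(P)$. If $\nabla$ is the gradient in the first $b$ rows, then by symmetry and \eqref{e:J},
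\[
\E|\nabla W|^2=\E|\nabla P|^2-2\,\E Q^2=\frac{2b}N\sum_{d\le\eta^{15}N}d\|G_d\|_2^2-2bJ(P)\le4\eta^2bJ(P).
\]
By Lemma~\ref{l:block} and Minkowski's inequality, the entropy of $P^2$ in the first $b$ rows has expectation at most $2b(1+3\eta)^2J(P)$. The same bound holds for any set of at most $b$ rows. Entropy is subadditive over independent blocks \cite[Chapter~4]{BLM13}, and $\lceil N/b\rceil$ blocks cover the rows. Therefore
\begin{equation}\label{e:low}
\Ent(P^2)\le2(N+b)(1+3\eta)^2J(G).
\end{equation}

\textbf{High degrees.} Let $V=\log(G^2/\E G^2)$, so that $\E e^V=1$ and $|V|\le2L$. Then
\[
\Ent(G^2)=\E[G^2V]=\E[P^2V]+2\,\E[GV(G-P)]-\E[(G-P)^2V].
\]
The first term is at most $\Ent(P^2)$, by the variational formula for entropy. The elementary inequality $v^2e^v\le(2+|v|)(ve^v-e^v+1)$ gives $\|GV\|_2^2\le2(1+L)\Ent(G^2)$. So the second term is at most $\eta\Ent(G^2)+2(1+L)\|G-P\|_2^2/\eta$, and
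\[
(1-\eta)\Ent(G^2)\le\Ent(P^2)+\frac{4(1+L)}\eta\|G-P\|_2^2 .
\]
Lemma~\ref{l:rotation} gives $\|G-P\|_2^2\le4\eta^{-15}\|G-\E_1G\|_2^2$. By \eqref{e:range}, the last term is then at most $\eta N\|G-\E_1G\|_2^2$. Together with \eqref{e:low}, this proves the lemma.
\end{proof}

To handle exponents other than two, we need to know that $J(G)$ comes from small relative changes in $G$.

\begin{lemma}\label{l:jumps}
Let $F$ be positive, bounded and independent of row $1$, and let $\cA=\{|\log(F/G)|\le\eta\}$. Then
\[
(1-5\eta)^2J(G)\le\E\big[(G-F)^2(\one_\cA+\eta)\big].
\]
\end{lemma}
\begin{proof}
We prove the inequality conditionally on the rows after the $b$th. Then $Q_1=\Pi\,\E_2\cdots\E_bG$ is a centered quadratic function of $z_1$. Let $Q_i$ be the same function of $z_i$. If $Q_1=0$ there is nothing to prove. Otherwise, rescale $F$ and $G$ together so that $\|Q_1\|_2=1$. We may assume $\|G-F\|_2^2\le1/\eta$, since the claim is immediate otherwise.

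Let $K=2\eta^{-5}$, $G'=\max(G,K)$ and $F'=\max(F,K)$. The function $G'-G$ takes values in $[0,K]$ and is symmetric in the $b$ rows, and $Q_1,\dots,Q_b$ are orthonormal. By Bessel's inequality, $|\E[(G'-G)Q_1]|\le K/\sqrt b\le2\eta$. Also $\E[GQ_1]=1$ and $\E[F'Q_1]=0$. Hence
\[
1-2\eta\le\E\big[|G'-F'|\,|Q_1|\big].
\]
If $G'\ne F'$ and $|G-F|\le\eta^{-4}$, then $\min(F,G)\ge\eta^{-5}$, and so $\cA$ occurs. Thus
\[
|G'-F'|\le|G-F|\big(\one_\cA+\one_{|G-F|>\eta^{-4}}\big).
\]
The event $|G-F|>\eta^{-4}$ has probability at most $\eta^7$, and $\|Q_1\|_4\le3$. By H\"older's inequality,
\[
1-2\eta\le\|(G-F)\one_\cA\|_2+3\eta^{-1/2}\eta^{7/4}\le\|(G-F)\one_\cA\|_2+3\eta .\qedhere
\]
\end{proof}

Since $\|G-\E_1G\|_2\le\|G-F\|_2$, Lemmas~\ref{l:entropy} and~\ref{l:jumps} combine into the inequality that drives the proof. Under \eqref{e:range},
\begin{equation}\label{e:lsi}
\Ent(G^2)\le2N\,\E\big[(G-F)^2(\one_{|\log(F/G)|\le\eta}+C\eta)\big].
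\end{equation}

Next we compare the right side with the gap in Jensen's inequality. For $t\notin\{0,1\}$, define
\begin{align*}
D_t(v)&=\frac{e^{tv}-1-t(e^v-1)}{t(t-1)}=\int_0^v(e^{v-w}-1)e^{tw}\,dw,\\
\Delta_t(v)&=\frac2{t^2}(e^{tv/2}-1)^2=\frac12\Big(\int_0^ve^{tw/2}\,dw\Big)^2 .
\end{align*}

\begin{lemma}\label{l:scalar}
Let $t_0\ge1$. There is a $C_0$, depending only on $t_0$, such that for all $|t|\le t_0$ with $t\notin\{0,1\}$ and all $v\in\R$,
\[
\Delta_t(v)\le e^{(2t_0+1)|v|}D_t(v)\qquad\text{and}\qquad\Delta_t(v)\le C_0D_t(v)/|t| .
\]
\end{lemma}
\begin{proof}
The integral forms give $D_t(v)\ge e^{-(t_0+1)|v|}v^2/2$ and $\Delta_t(v)\le e^{t_0|v|}v^2/2$. This proves the first bound, and the second when $|v|\le2$. Let $|v|>2$. We have $|e^{v-w}-1|\ge1/2$ except on the unit interval of integration next to $v$. The integral of $e^{tw}$ over that interval is at most $e^{t_0}$ times its integral over the adjacent unit interval. Therefore
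\[
2(1+e^{t_0})D_t(v)\ge\frac{|e^{tv}-1|}{|t|}\ge\frac{(e^{tv/2}-1)^2}{|t|}=\frac{|t|}2\Delta_t(v).\qedhere
\]
\end{proof}

Now let $f$ be as in the theorem. For $m\le j\le n$, let $f_j$ be the function $\bar f$ formed from $j$ rows. It is invariant and has log-range at most $L$, and $f_n=\bar f$. Regard $f_{j-1}$ as a function of rows $2,\dots,j$. Its average over all rotations of the $j$ rows is $f_j$. In other words, $f_j$ is the conditional expectation of $f_{j-1}$ given the invariant events. In the same way, $f_m$ is a conditional expectation of $f$. Put
\[
\Lambda_j(t)=\log\|f_j\|_t,\qquad\text{so that}\qquad\Lambda_j'(t)=\frac{\Ent(f_j^t)}{t^2\,\E f_j^t}\quad(t\ne0).
\]

\begin{lemma}\label{l:lambda}
For all real $t,t'$ we have $0\le\Lambda_j'(t)\le L^2/8$, $\;|t|\Lambda_j'(t)\le L$, and $\Lambda_j'(t')\le e^{L|t'-t|}\Lambda_j'(t)$.
\end{lemma}
\begin{proof}
The second bound holds because $\log(f_j^t/\E f_j^t)\le|t|L$. For the others, let $\psi(t)=\log\E f_j^t$. Then $\Lambda_j'(t)=\int_0^1u\,\psi''(ut)\,du$. Here $\psi''$ and $\psi'''$ are the variance and the third central moment of $\log f_j$ under a tilted distribution. Hence $0\le\psi''\le L^2/4$ and $|\psi'''|\le L\psi''$, and both bounds follow.
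\end{proof}

The last lemma measures the effect of one additional row.

\begin{lemma}\label{l:step}
For $t_0\ge1$ and $0<\zeta<1$ there is a $c_1>0$ such that the following holds. If $0<\lambda\le1$ and $1+L\le c_1\lambda^{18}m$, then for all $m<j\le n$ and all $t\ne1$ with $\lambda\le|t|\le t_0$,
\[
\frac{\Lambda_{j-1}(t)-\Lambda_j(t)}{t-1}\ge(1-\zeta)\frac{\Lambda_j'(t)}j .
\]
\end{lemma}
\begin{proof}
Let $v=\log(f_{j-1}/f_j)$. Since $\E[f_j^{t-1}(f_{j-1}-f_j)]=0$, we have
\[
\frac{\E f_{j-1}^t}{\E f_j^t}=1+t(t-1)x,\qquad\text{where }x=\frac{\E[f_j^tD_t(v)]}{\E f_j^t}.
\]
Apply \eqref{e:lsi} with $N=j$, $G=f_j^{t/2}$, $F=f_{j-1}^{t/2}$ and $\eta=\eta_0\lambda$, where $\eta_0\le1/20$ is chosen below. The log-range of $G$ is at most $t_0L$, so \eqref{e:range} holds if $c_1\le\eta_0^{18}/t_0$. Also $|\log(F/G)|\le\eta$ implies $|v|\le2\eta_0$. With Lemma~\ref{l:scalar}, we obtain
\[
\frac{\Lambda_j'(t)}j\le\frac{\E[f_j^t\Delta_t(v)(\one_{|v|\le2\eta_0}+C\eta_0\lambda)]}{\E f_j^t}
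\le\big(e^{(4t_0+2)\eta_0}+CC_0\eta_0\big)x .
\]
Choose $\eta_0$ so that this gives $x\ge x_0:=(1-\zeta/2)\Lambda_j'(t)/j$. Then
\[
\frac{\Lambda_{j-1}(t)-\Lambda_j(t)}{t-1}=\frac{\log(1+t(t-1)x)}{t(t-1)}\ge\frac{x_0}{1+|t(t-1)|x_0}.
\]
By Lemma~\ref{l:lambda}, $|t(t-1)|x_0\le(t_0+1)L/m$. This is at most $\zeta/2$ if $c_1$ is small.
\end{proof}

It remains to move the exponent from $r'$ to $r$ as the rows are added.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $t_0=\max(1,|r|)$, and choose $\zeta\in(0,1)$ so that $\kappa=(1-\zeta)^2$ satisfies $\rho^\kappa<\rho'$. Define exponents $r_j$, all on the same side of $1$ as $r$, by $r_m=r'$ and
\[
|r_j-1|=\min\big\{|r-1|,\ (1+\kappa/j)\,|r_{j-1}-1|\big\}.
\]
Taking $c$ small forces $m$ to be large. Then
\[
\prod_{j=m+1}^n\Big(1+\frac\kappa j\Big)\ge\Big(\frac{n+1}{m+1}\Big)^\kappa\ge\frac1{\rho'},
\]
so $r_n=r$. Each step has length at most $(t_0+1)/m$, and $e^{L(t_0+1)/m}\le1/(1-\zeta)$ if $c$ is small. So Lemma~\ref{l:lambda} gives
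\begin{equation}\label{e:move}
|\Lambda_j(r_j)-\Lambda_j(r_{j-1})|\le(1-\zeta)\,|r_{j-1}-1|\,\frac{\Lambda_j'(r_{j-1})}j .
\end{equation}

\textbf{Case 1 ($r>1$).} Lemma~\ref{l:step}, with $\lambda=1$ and $t=r_{j-1}$, and \eqref{e:move} give $\Lambda_j(r_j)\le\Lambda_{j-1}(r_{j-1})$. Hence $\|\bar f\|_r\le\|f_m\|_{r'}\le\|f\|_{r'}$, where the last step is Jensen's inequality.

\textbf{Case 2 ($0<r<1$).} Take $\lambda=r$. Now $r_{j-1}-1$ is negative, so the same argument gives $\Lambda_j(r_j)\ge\Lambda_{j-1}(r_{j-1})$. Hence $\|\bar f\|_r\ge\|f_m\|_{r'}\ge\|f\|_{r'}$.

\textbf{Case 3 ($r<0$).} Take $\lambda=(1+L)^{-2}$. Lemma~\ref{l:step} applies because $(1+L)^{37}\le c^{37}m$. Steps with $|r_{j-1}|\ge\lambda$ are handled as in Case 2. In the other steps, Jensen's inequality still gives $\Lambda_j(r_{j-1})\ge\Lambda_{j-1}(r_{j-1})$. These steps move the exponent by at most $2\lambda+2/m$ in total. By Lemma~\ref{l:lambda}, together they decrease $\Lambda_j(r_j)$ by at most $(2\lambda+2/m)L^2/8\le1/2$. Hence $\|\bar f\|_r\ge e^{-1/2}\|f\|_{r'}$.
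\end{proof}

\section{Proof of Theorem~\ref{t:avg}}

We first remove the condition on the log-range from the $L^2$ inequality. Define $\rho'\in(\rho,1)$ by $\gamma=(1-\rho')/(1+\rho')$, and let $\rho''=(\rho+\rho')/2$. Write $\E^{(a)}$ for conditional expectation given the first $a$ rows.

\begin{lemma}\label{l:L2}
There is a $c_2>0$ such that, for all large $m$ and all $a\le\rho''m$, every invariant $f\ge0$ of $m$ rows with $\|f\|_2\le1$ satisfies $\|\E^{(a)}f\|_2\le\|f\|_{1+\rho'}+3e^{-c_2m}$.
\end{lemma}
\begin{proof}
The left side increases with $a$, so let $a=\lfloor\rho''m\rfloor$. We use Theorem~\ref{t:main}(a) to pass from $a$ rows to $m$ rows, with $r=1+1/\rho'$ and $r'=2$. It applies with $L=c_3m$ for a constant $0<c_3\le1$. Let $f^\flat$ be $f$ clipped to $[e^{-L/2},e^{L/2}]$, and let $h=\max(f-e^{L/2},0)$. Then $f\le f^\flat+h$.

The function $g=\E^{(a)}f^\flat$ has log-range at most $L$. Since $f^\flat$ is invariant,
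\[
\|g\|_2^2=\E[f^\flat g]=\E[f^\flat\bar g]\le\|f^\flat\|_{1+\rho'}\|\bar g\|_{1+1/\rho'}\le\|f^\flat\|_{1+\rho'}\|g\|_2 .
\]
So $\|g\|_2\le\|f\|_{1+\rho'}+e^{-L/2}$.

Since $\Pr(h>0)\le e^{-L}$, we have $\|h\|_{4/3}\le e^{-L/4}$. Let $D=L/8$ and $P=\sum_{d\le D}h_d$. From $\|P\|_2^2=\E[Ph]\le3^D\|P\|_2\|h\|_{4/3}$ we get $\|P\|_2\le(3/e^2)^D$. Finally, $m-a$ applications of Lemma~\ref{l:rotation} give
\[
\|\E^{(a)}(h-P)\|_2^2\le\Big(1-\frac D{m+3D}\Big)^{m-a}.
\]
All three error terms are exponentially small in $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:avg}]
We may assume $\E\htheta_j^2=1$. Let $f$ be the conditional expectation of $|\htheta_j|$ given the input, averaged over rotations of the input. This last averaging does not change $\bar f$, and it has no effect at all if $\A$ uses only $Z'^\top Z'$. By the inequalities of Jensen and H\"older, $\|f\|_2\le1$ and $\|f\|_{1+\rho'}^2\le\tau^\gamma$.

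Let $f^\circ(Z)$ be the average of $f$ over all sets of $m$ rows of $Z$. For ordinary subsamples, the left side of \eqref{e:pair} equals $\|f^\circ\|_2^2$. For rotated subsamples it equals $\|\bar f\|_2^2$, which is at most $\|f^\circ\|_2^2$ because $\bar f$ is the average of $f^\circ$ over rotations.

Now $\|f^\circ\|_2^2$ is the expectation of $\|\E^{(a)}f\|_2^2$, where $a$ is the number of rows common to two independent subsamples. This number is hypergeometric with mean at most $\rho m$, so $\Pr(a>\rho''m)\le e^{-2(\rho''-\rho)^2m}$ \cite{Hoe63}. Lemma~\ref{l:L2} gives
\[
\|f^\circ\|_2^2\le2\tau^\gamma+18e^{-2c_2m}+e^{-2(\rho''-\rho)^2m},
\]
which implies \eqref{e:pair} if $c$ is small. The bound on $\E\bar\theta_j^2$ follows by expanding the square.
\end{proof}

\section{Proof of Theorem~\ref{t:aon}}

Let $\rho=1/(1+\delta)$, and fix any $\rho'\in(\rho,1)$. Theorem~\ref{t:avg} will control the irrelevant variables. The following lemma controls the relevant ones.

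\begin{lemma}\label{l:two}
There is a $B$, depending only on $\delta$, such that the following holds once $m$ is large in terms of $\delta$. If an algorithm selects a variable with probability at least $\delta^2/4$, then with probability at least $1-\delta/2$ that variable gets two or more votes in a crowd of size $B$.
\end{lemma}
\begin{proof}
Let $f$ be the selection probability given the input. For $r,\pi\in(0,1)$ to be chosen, let $g=\max(f,\pi)$. Then $\bar g\le\min(1,\bar f+\pi)$. The log-range of $g$ is at most $\log(1/\pi)$, so Theorem~\ref{t:main}(b) applies for large $m$. Since $1-\rho'\le r'\le1$, we have $g^{r'}\ge f$, and
\[
(2\pi)^r+\Pr(\bar f>\pi)\ge\E\bar g^r\ge(\E g^{r'})^{r/r'}\ge(\delta^2/4)^{r/(1-\rho')}.
\]
Choose $r$ so that the right side is at least $1-\delta/8$, and then $\pi$ so that $(2\pi)^r\le\delta/8$. This gives $\Pr(\bar f\le\pi)\le\delta/4$. Finally, choose $B$ so that $\Pr(\mathrm{Binomial}(B,\pi)\le1)\le\delta/4$.
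\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:aon}]
Define a selection algorithm $\A'$ as follows. It permutes the variables uniformly at random, runs $\A$, undoes the permutation, and clips the result to obtain $\htheta\in[0,1]^p$. It then selects each variable $j$ with probability $\htheta_j^2$.

For every fixed $S$, the expected loss of $\htheta$ is at most $1-\delta$, and the distribution of $\htheta_j$ depends only on whether $j\in S$. For $j\in S$ this gives $\E(1-\htheta_j)^2\le1-\delta$. Hence $\E\htheta_j\ge\delta/2$, and $j$ is selected with probability at least $\delta^2/4$. For $j\notin S$, the selection probability is $\E\htheta_j^2\le\tau:=k/(p-k)$.

Form a crowd from $\A'$ with $B$ as in Lemma~\ref{l:two}, and output the indicator of the variables with at least two votes. The expected number of relevant variables missed is at most $\delta k/2$. Apply \eqref{e:pair} to the indicator vector of the set that $\A'$ selects, and take a union bound over pairs of members. For constants $\gamma,c_4>0$ depending only on $\delta$, the expected number of irrelevant variables kept is at most
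\[
(p-k)B^2\tau(2\tau^\gamma+e^{-c_4m})=kB^2(2\tau^\gamma+e^{-c_4m}).
\]
This is at most $\delta k/2$ if $c$ is small, so the expected loss is at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{t:vote}}

\begin{proof}[Proof of {\rm(i)} and {\rm(ii)}]
We can increase $\alpha'$ and $\beta'$ slightly and still have $\rho<\rho^\star$. It therefore suffices to bound both error probabilities up to constant factors. We use Theorem~\ref{t:main} with $\rho'=\rho^\star$, which is less than $1$. Let $u=\sqrt{\rho^\star}$ and $w=\sqrt{1-\rho^\star}$, and define $\nu>0$ by
\[
w\sqrt\nu=\alpha-u\alpha'=\beta+u\beta' .
\]
Let $\pi=p^{-\nu}$, and let $f$ be the probability, given the input, that $\A$ selects the variable in question. Since $\pi B\ge p$, Chernoff's bound shows that, except with probability $e^{-\Omega(p)}$, the variable is dropped when $\bar f<\pi/2$ and kept when $\bar f>2\pi$.

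Let $g=\max(f,p^{-\nu-\alpha^2})$, so that $\bar f\le\bar g\le\bar f+\pi$. The log-range of $g$ is $O(\log p)=O(m^{1/40})$, so all parts of Theorem~\ref{t:main} apply for large $p$. Note that $r'=w^2+u^2r$.

For (i), take $r=w\alpha'/(u\sqrt\nu)$. Then $r>1$ because $\alpha'>u\alpha$, and $r'=w\alpha/\sqrt\nu$. We have $\E g^{r'}\le\E g\le2p^{-\alpha^2}$. By Markov's inequality and part (a),
\[
\Pr(\bar f\ge\pi/2)\le(2/\pi)^r\big(2p^{-\alpha^2}\big)^{r/r'}
=O\big(p^{\alpha'(w\sqrt\nu-\alpha)/u}\big)=O\big(p^{-\alpha'^2}\big).
\]
For (ii), take $r=-w\beta'/(u\sqrt\nu)$. Then $r'=w\beta/\sqrt\nu$ lies in $(0,1)$, so $\E g^{r'}\ge\E f\ge p^{-\beta^2}$. By Markov's inequality and part (c),
\[
\Pr(\bar f\le2\pi)\le\Big(\frac{3\pi}{\|\bar g\|_r}\Big)^{|r|}\le(6\pi)^{|r|}p^{\beta^2|r|/r'}
=O\big(p^{\beta'(\beta-w\sqrt\nu)/u}\big)=O\big(p^{-\beta'^2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse]
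Choose $\eta\in(0,\beta)$ with $\alpha-\beta+\eta<\sqrt\rho\,(\alpha'+\beta')$. Let $\ell=\sqrt{2\log p}$ and $\mu=(\alpha-\beta+\eta)\ell/\sqrt m$. We compare two distributions. In the first, all coordinates of $(x,y)$ are independent standard Gaussians. The second is obtained from the first by adding $\mu y$ to the first coordinate of $x$. Let $X_1$ and $Y$ be the corresponding columns of the data matrix, and let $\A$ select variable $1$ when $X_1\cdot Y/|Y|\ge\alpha\ell$.

Under the first distribution, this has probability at most $p^{-\alpha^2}$. Under the second, the statistic is $\cN(\mu|Y|,1)$ given $Y$, and $|Y|^2\ge m$ with probability bounded away from zero. So the selection probability is at least $p^{-(\beta-\eta)^2-o(1)}\ge p^{-\beta^2}$.

Suppose that a procedure with $n$ examples satisfies (i) and (ii). The column $Y\in\R^n$ has the same law under both distributions, and $\Pr(|Y|^2\le n)\ge1/2$. By Markov's inequality, there is a value of $Y$ with $|Y|^2\le n$ at which the two conditional error probabilities are at most $5p^{-\alpha'^2}$ and $5p^{-\beta'^2}$. Given this $Y$, the procedure distinguishes two Gaussians with identity covariance whose means are $\mu|Y|$ apart. The Neyman--Pearson lemma then requires $\mu|Y|\ge(\alpha'+\beta'-o(1))\ell$. But $\mu|Y|\le(\alpha-\beta+\eta)\ell/\sqrt\rho$, which is a contradiction for large $p$.
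\end{proof}

\section{Discussion}

With Gaussian data, a crowd can be formed from any algorithm and a single sample. Its members may share almost all of their data, yet they seldom repeat one another's rare mistakes, and together they find nearly everything that one of them finds occasionally. Sparsity, which is what limits a single interpolator in \cite{CL22}, is what makes the mistakes rare.

Theorem~\ref{t:aon} shows that the computational threshold for sparse recovery is sharp, but it does not say where the threshold is. It does show that any hardness result for almost exact recovery extends to every nontrivial level of accuracy, at essentially the same sample size.

We have not optimized constants, and we do not expect the restriction $1+L\le cm^{1/37}$ in Theorem~\ref{t:main}(c) to be sharp. Two larger questions remain. First, for algorithms that use only the Gram matrix, we proved the averaging bound for ordinary subsamples, but the voting results only for rotated ones. Second, rotations preserve the distribution of the sample only for Gaussian data. It would be valuable to find a way of forming crowds with the same guarantees in other models, such as logistic regression.

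\end{document}
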